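\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\LT}{\mathsf{T}}
\newcommand{\LD}{\mathsf{D}}
\newcommand{\Lm}{L_3\mathsf{m}}
\newcommand{\mix}{(\mathsf{mix})}
\newcommand{\fp}{\times_{\mathrm{n}}^{+}}
\newcommand{\NL}{\mathcal{N}_L}

\title{On Full Neighborhood Products of $\LT$ and of $\LD$:\\ A Short Completeness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The full product of two neighborhood frames, whose neighborhood systems are assumed to be filters, interprets a horizontal modality $\Box_1$, a vertical modality $\Box_2$, and a product modality $\Box$. Aghamov, Kudinov, Nguyen, and Piribauer proved that for $L\in\{\LT,\LD\}$ the logic of full products of $L$-frames is the fusion $L\otimes L\otimes L$ extended by the axiom $\mix=\Box p\to\Box_1\Box_2p\land\Box_2\Box_1p$.

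We give a short proof that treats both logics at once. It labels the grid $\N\times\N$ with maximal consistent sets, doubling the side of the labeled square at each step, and ends with a truth lemma. No filtration, tree unraveling, or bounded morphism is needed. For a countable language, the argument also yields strong completeness with respect to a single countable full product.
\end{abstract}

\section{Introduction}

In the neighborhood semantics of Scott~\cite{Scott} and Montague~\cite{Montague}, each point carries a family of sets, and $\Box\varphi$ holds at a point if the truth set of $\varphi$ belongs to its family. Throughout this paper these families are filters, so all logics are normal. Kripke frames and topological spaces are special cases. We are concerned with the logics
\[
\LT=\mathsf{K}+(\Box p\to p)\qquad\text{and}\qquad \LD=\mathsf{K}+(\Box p\to\Diamond p).
\]

\paragraph{Products of frames.}
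The product of two frames has one modality for each coordinate. On products of Kripke frames the two modalities commute~\cite{GS}. Van Benthem et al.~\cite{BBCS} found that on products of topological spaces they do not interact at all: the logic is the fusion $\mathsf{S4}\otimes\mathsf{S4}$. Sano~\cite{Sano} defined products of neighborhood frames, and Kudinov~\cite{Kud} showed that they also yield the fusion for any two logics among $\LD$, $\LT$, $\mathsf{D4}$, and $\mathsf{S4}$.

\paragraph{Logics of full products.}
A full product has a third modality $\Box$, whose basic neighborhoods are the rectangles $U\times V$. The logic of full topological products was axiomatized in~\cite{BBCS}, and the neighborhood version was proposed for study in~\cite{Kud}. Write $L_1\fp L_2$ for the logic of all full products of an $L_1$-frame with an $L_2$-frame, and let
\[
\mix=\Box p\to\Box_1\Box_2p\land\Box_2\Box_1p.
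\]
The following theorem is due to Aghamov, Kudinov, Nguyen, and Piribauer.

\begin{theorem}[Main result of \cite{AKNP}]\label{thm:main}
$\LT\fp\LT=\LT\otimes\LT\otimes\LT+\mix$ and $\LD\fp\LD=\LD\otimes\LD\otimes\LD+\mix$.
\end{theorem}

Their proof, the only earlier one we know of, has four stages. Sahlqvist's theorem gives Kripke completeness. A modified filtration gives the finite model property. Finite frames are unraveled into an infinitely branching tree with three relations. Finally, that tree is shown to be a bounded morphic image of a full product of frames of pseudo-infinite sequences over $\N$. The last stage uses a pairing function and a separate case analysis for each logic.

\paragraph{Contributions.}
We replace these four stages by one recursion on $\N\times\N$. Both factors have domain $\N$, and a neighborhood of $x$ is a set containing $x+2^n$ for all large $n$ (and also $x$, in the case of $\LT$). We list the formulas as $\varphi_0,\varphi_1,\dots$ so that each occurs infinitely often. A horizontal, vertical, or diagonal step of size $2^n$ is then used to refute $\varphi_n$ whenever the corresponding box formula has to fail. The only tool required is Lindenbaum's lemma. For a countable language, the construction satisfies any consistent set of formulas at the origin (Theorem~\ref{thm:strong}), which is more than Theorem~\ref{thm:main} asks for.

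Three ingredients come from earlier work. Labeling points with maximal consistent sets is the classical step-by-step method~\cite[Section~4.6]{BRV}; see~\cite{Gerhardt} for its use in spatial logics. When numbers are read in binary, our frames are the pseudo-infinite sequence frames of~\cite{Kud} over a one-letter alphabet. The idea that simultaneous moves in the two coordinates supply witnesses for $\Box$, while staggered moves are controlled by $\mix$, is from~\cite[Section~4.3]{AKNP}. What we add is the observation that the \emph{position} of a move can name the formula to be refuted. This removes the alphabet and the pairing function. It also lets us pick one witness per formula directly, so that neither finite frames nor trees are needed.

\section{Preliminaries}\label{sec:prelim}

We fix notation, mostly that of~\cite{AKNP}, and collect the textbook facts used below.

\paragraph{Syntax and fusions.}
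Formulas are built from a set $\AP$ of variables with $\bot$, $\neg$, $\land$, and the modalities $\Box_0,\Box_1,\Box_2$, where $\Box_0$ is another name for $\Box$. We take $\AP$ to be countable. This is no restriction for Theorem~\ref{thm:main}, since each formula has only finitely many variables. For unimodal logics $L_1,L_2,L_0$, the fusion $L_1\otimes L_2\otimes L_0$ is the least normal logic that contains, for each $i$, the logic $L_i$ written with $\Box_i$. From now on we fix $L\in\{\LT,\LD\}$ and put
\[
\Lm=L\otimes L\otimes L+\mix,
\]
the least normal logic containing the fusion and $\mix$. In both cases $\neg\Box_i\bot\in\Lm$ for every $i$.

\paragraph{Neighborhood semantics.}
A \emph{neighborhood function} on a non-empty set $X$ maps each $x\in X$ to a filter $\tau(x)$ on $X$, possibly the improper one. A unimodal \emph{frame} is a pair $(X,\tau)$, and a trimodal frame has one function $\tau_i$ for each $\Box_i$. Given a valuation $\nu\colon\AP\to2^X$, we let $x\vDash p$ iff $x\in\nu(p)$, treat the Boolean connectives classically, and let
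\[
x\vDash\Box_i\psi\quad\text{iff}\quad\{y\in X\mid y\vDash\psi\}\in\tau_i(x).
\]
A formula is \emph{valid} on a frame if it holds at all points under all valuations. The formulas valid on all frames of a class form a normal logic. An \emph{$L$-frame} is a frame validating $L$. The $\LT$-frames are those in which every point belongs to all its neighborhoods, and the $\LD$-frames are those in which all neighborhoods are non-empty (see~\cite{Pacuit}).

\paragraph{Maximal consistent sets.}
An \emph{MCS} is a maximal $\Lm$-consistent set of formulas. By Lindenbaum's lemma, every $\Lm$-consistent set is contained in an MCS. An MCS contains $\Lm$, is closed under modus ponens, and respects the Boolean connectives~\cite[Section~4.2]{BRV}. For MCSs $\Gamma$ and $\Delta$, write $\Gamma R_i\Delta$ if $\Box_i\psi\in\Gamma$ implies $\psi\in\Delta$ for all $\psi$. The axioms enter the completeness proof only through the following standard observations.

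\begin{lemma}\label{lem:mcs}
Let $\Gamma$ be an MCS and $i\in\{0,1,2\}$.
\begin{enumerate}
\item[(a)] For each formula $\psi$ there is an MCS $\Delta$ such that $\Gamma R_i\Delta$ and, if $\Box_i\psi\notin\Gamma$, then $\psi\notin\Delta$.
\item[(b)] If $L=\LT$, then $\Gamma R_i\Gamma$.
\item[(c)] If $\Gamma R_1\Delta R_2\Theta$ or $\Gamma R_2\Delta R_1\Theta$, then $\Gamma R_0\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose $\Box_i\psi\notin\Gamma$. The set $\{\chi\mid\Box_i\chi\in\Gamma\}\cup\{\neg\psi\}$ is consistent. Otherwise $\chi_1\land\dots\land\chi_r\to\psi$ would be a theorem for some $\Box_i\chi_1,\dots,\Box_i\chi_r\in\Gamma$, and normality would give $\Box_i\psi\in\Gamma$. Extend this set to an MCS $\Delta$. If $\Box_i\psi\in\Gamma$, any $R_i$-successor will do, and the case just treated provides one because $\Box_i\bot\notin\Gamma$.

(b) All formulas $\Box_i\psi\to\psi$ belong to $\Gamma$.

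(c) If $\Box_0\psi\in\Gamma$, then $\Box_1\Box_2\psi\in\Gamma$ and $\Box_2\Box_1\psi\in\Gamma$ by $\mix$. In either case $\psi\in\Theta$.
\end{proof}

\section{Lower bounds on the logics of full products}

\begin{definition}
Let $\mathcal X=(X,\tau)$ and $\mathcal Y=(Y,\sigma)$ be unimodal frames. Their \emph{full product} $\mathcal X\fp\mathcal Y$ is the trimodal frame on $X\times Y$ in which $\tau_1(x,y)$, $\tau_2(x,y)$, and $\tau_0(x,y)$ consist of the supersets of sets of the form
\[
U\times\{y\},\qquad \{x\}\times V,\qquad\text{and}\qquad U\times V,
\]
respectively, with $U\in\tau(x)$ and $V\in\sigma(y)$. The logic $L_1\fp L_2$ consists of the formulas valid on $\mathcal X\fp\mathcal Y$ for every $L_1$-frame $\mathcal X$ and every $L_2$-frame $\mathcal Y$.
\end{definition}

Soundness is the same direct check as in~\cite{AKNP}.

\begin{proposition}\label{prop:sound}
$L\fp L\supseteq\Lm$.
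\end{proposition}

\begin{proof}
If $\mathcal X$ and $\mathcal Y$ are $\LD$-frames, the three displayed sets are non-empty. If they are $\LT$-frames, these sets contain $(x,y)$. Hence a full product of $L$-frames validates $L\otimes L\otimes L$.

For $\mix$, let $(x,y)\vDash\Box_0p$, so that $p$ holds throughout $U\times V$ for some $U\in\tau(x)$ and $V\in\sigma(y)$. Then $\Box_2p$ holds throughout $U\times\{y\}$, and $\Box_1p$ holds throughout $\{x\}\times V$. Thus $(x,y)\vDash\Box_1\Box_2p\land\Box_2\Box_1p$.
\end{proof}

\section{Upper bounds on $\LT\fp\LT$ and $\LD\fp\LD$}

We define an $L$-frame on $\N$ (Section~\ref{sec:frame}), label its square with MCSs (Section~\ref{sec:label}), and show that each point satisfies exactly the formulas in its label (Section~\ref{sec:truth}).

\subsection{A neighborhood frame on the natural numbers}\label{sec:frame}

For $k\in\N=\{0,1,2,\dots\}$, let
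\[
E_k=\begin{cases}
\{2^n\mid n\ge k\}&\text{if }L=\LD,\\
\{2^n\mid n\ge k\}\cup\{0\}&\text{if }L=\LT.
\end{cases}
\]
Let $\NL=(\N,\tau)$, where $U\in\tau(x)$ iff $x+E_k\subseteq U$ for some $k$. The sets $E_k$ decrease with $k$, so $\tau(x)$ is a filter. They are non-empty, and they contain $0$ if $L=\LT$, so $\NL$ is an $L$-frame.

In $\NL\fp\NL$, a set belongs to $\tau_i(z)$ iff it contains $z+B_i^k$ for some $k$, where
\[
B_1^k=E_k\times\{0\},\qquad B_2^k=\{0\}\times E_k,\qquad B_0^k=E_k\times E_k.
\]
Put $e_1=(1,0)$, $e_2=(0,1)$, and $e_0=(1,1)$. Then $2^ne_i\in B_i^k$ whenever $n\ge k$.

\subsection{Labeling the grid with maximal consistent sets}\label{sec:label}

Fix a list $\varphi_0,\varphi_1,\dots$ in which every formula occurs infinitely often. The squares $Q_n=\{0,\dots,2^n-1\}^2$ increase from $Q_0=\{(0,0)\}$ and cover $\N^2$. Moreover, $Q_{n+1}$ is the disjoint union of $Q_n$ and three translates of it:
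\[
\renewcommand{\arraystretch}{1.7}
Q_{n+1}\;=\;
\begin{array}{|c|c|}
\hline
Q_n+2^ne_2 & Q_n+2^ne_0\\
\hline
Q_n & Q_n+2^ne_1\\
\hline
\end{array}
\]
Starting from an arbitrary MCS $\Gamma_{(0,0)}$, we assign an MCS $\Gamma_z$ to every $z\in\N^2$. Suppose $Q_n$ has been labeled. For each $z\in Q_n$ and $i\in\{0,1,2\}$, use Lemma~\ref{lem:mcs}(a) to choose $\Gamma_{z+2^ne_i}$ such that
\begin{gather}
\Gamma_z\;R_i\;\Gamma_{z+2^ne_i},\label{eq:step}\\
\Box_i\varphi_n\notin\Gamma_z\quad\Longrightarrow\quad\varphi_n\notin\Gamma_{z+2^ne_i}.\label{eq:witness}
\end{gather}
This labels each point of $Q_{n+1}\setminus Q_n$ exactly once, so the choices never conflict.

\begin{lemma}\label{lem:forth}
If $z\in Q_k$ and $d\in B_i^k$, then $\Gamma_z\,R_i\,\Gamma_{z+d}$.
\end{lemma}

\begin{proof}
If $d=2^ne_i$ with $n\ge k$, this is~\eqref{eq:step}, since $z\in Q_n$. If $d=(0,0)$, then $L=\LT$ and Lemma~\ref{lem:mcs}(b) applies. This proves the claim for $i=1,2$, and for $i=0$ when the coordinates of $d$ are equal.

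It remains to consider $i=0$ and $d=(a,b)$ with distinct $a,b\in E_k$. By symmetry, assume $a<b$. Then $b=2^n$ with $n\ge k$, and either $a=0$ or $a=2^m$ with $k\le m<n$. Accordingly, the point $z'=z+(a,0)$ lies in $Q_k$ or in $Q_{m+1}$, and hence in $Q_n$. The case $i=1$, followed by~\eqref{eq:step} at $z'$, gives
\[
\Gamma_z\;R_1\;\Gamma_{z'}\;R_2\;\Gamma_{z'+2^ne_2}=\Gamma_{z+d}.
\]
By Lemma~\ref{lem:mcs}(c), $\Gamma_z\,R_0\,\Gamma_{z+d}$.
\end{proof}

\subsection{Truth lemma and completeness}\label{sec:truth}

Equip $\NL\fp\NL$ with the valuation $\nu(p)=\{z\in\N^2\mid p\in\Gamma_z\}$.

\begin{lemma}\label{lem:truth}
For every formula $\varphi$ and every $z\in\N^2$, we have $z\vDash\varphi$ iff $\varphi\in\Gamma_z$.
\end{lemma}

\begin{proof}
We use induction on $\varphi$. The atomic and Boolean cases are immediate, so let $\varphi=\Box_i\psi$.

Suppose $\Box_i\psi\in\Gamma_z$. Choose $k$ with $z\in Q_k$. By Lemma~\ref{lem:forth}, $\psi\in\Gamma_{z+d}$ for all $d\in B_i^k$. By the induction hypothesis, $\psi$ holds throughout $z+B_i^k$. Hence $z\vDash\Box_i\psi$.

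Suppose $\Box_i\psi\notin\Gamma_z$, and let $k$ be arbitrary. As $\psi$ occurs infinitely often in the list, there is $n\ge k$ with $z\in Q_n$ and $\varphi_n=\psi$. By~\eqref{eq:witness} and the induction hypothesis, $\psi$ fails at the point $z+2^ne_i$ of $z+B_i^k$. So the truth set of $\psi$ contains none of the sets $z+B_i^k$, and $z\nvDash\Box_i\psi$.
\end{proof}

\begin{theorem}\label{thm:strong}
Let $L\in\{\LT,\LD\}$ and let $\AP$ be countable. Every $\Lm$-consistent set of formulas holds at the point $(0,0)$ of $\NL\fp\NL$ under some valuation.
\end{theorem}

\begin{proof}
Extend the set to an MCS, take this MCS as $\Gamma_{(0,0)}$, and apply Lemma~\ref{lem:truth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\varphi\notin\Lm$, then $\{\neg\varphi\}$ is consistent. By Theorem~\ref{thm:strong}, $\varphi$ is not valid on $\NL\fp\NL$, which is a full product of $L$-frames. Thus $L\fp L\subseteq\Lm$. Proposition~\ref{prop:sound} is the reverse inclusion.
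\end{proof}

\begin{remark}
The same argument gives $\LD\fp\LT=\LD\otimes\LT\otimes\LD+\mix$. For soundness, all neighborhoods in such a product are non-empty, the vertical ones contain their point, and $\mix$ is checked as before. For completeness, take MCSs of the logic on the right and work on $\mathcal N_{\LD}\fp\mathcal N_{\LT}$, forming the sets $B_i^k$ with the appropriate $E_k$ in each coordinate. Parts (a) and (c) of Lemma~\ref{lem:mcs} still hold. Part (b) was used only for $d=(0,0)$ in Lemma~\ref{lem:forth}. That case now arises only for $i=2$, and $R_2$ is reflexive.
\end{remark}

\section{Conclusion}

The axiomatizations of $\LT\fp\LT$ and $\LD\fp\LD$ follow from a single labeling of $\N\times\N$, which for a countable language also gives strong completeness. The finite model property of these logics is a separate result of~\cite{AKNP}; we neither use nor reprove it. Our recursion needs every label to have successors, so it does not settle the non-serial cases $\mathsf K$ and $\mathsf{K4}$ left open there.

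\end{document}
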